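# Triple Proxies without Exclusion Restrictions: Identifying a Finite Confounder under Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple proxy approach identifies causal effects from three observables that are independent given an unobserved confounder. We show that all of these independence restrictions can be dropped when the confounder takes finitely many values. We assume instead that the log density of the three proxies and the confounder contains only pairwise interactions, whose form and size are unrestricted. Under a strengthened completeness condition on two continuous proxies, and distinctness and rank conditions, the joint distribution is identified up to relabelling. The third proxy may consist of a binary treatment and a binary outcome. Thus causal effects and their variation across latent strata can be identified in a graph with no missing edge. The rank bound cannot be lowered by one. With bounded likelihood ratios, admitting any one three-way interaction destroys identification of the latent distribution. For continuous confounders we give two sets of conditions that reduce the problem to the conditionally independent case.

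---

Proxy methods replace the assumption of no unobserved confounding with exclusion restrictions. In the double proxy approach of Miao et al. (2018), one proxy has no direct link to the treatment and the other has no direct link to the outcome. The triple proxy approach of Deaner (2023) builds on Hu & Schennach (2008). It allows other patterns of links, and it recovers the variation in treatment effects across latent strata. However, every design in the main text of Deaner (2023) contains a proxy that is directly linked to nothing but the confounder. Neither approach allows a link between the two proxies.

These restrictions are often hard to defend. Test scores are recorded because someone intends to act on them, and two tests taken by the same student may have correlated errors. A researcher may be unable to rule out any edge in the causal graph.

In this work we show that identification does not require a missing edge. Each pair of proxies may be associated given the confounder, in an unknown way and to any degree. What we exclude are interactions among three variables. The resulting model is the nonparametric version of the homogeneous association model for contingency tables. Conditional independence is the special case in which the three associations between proxies vanish.

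Our main theorem concerns a confounder with an unknown finite number $k$ of values. Two proxies must satisfy a strengthened completeness condition, and the third must distinguish the latent values. The joint distribution is then identified if two ranks sum to at least $k+2$. This rank condition holds automatically if the third proxy is complete. It holds with a binary third proxy if the likelihoods of one of the other proxies satisfy no homogeneous polynomial relation, as is true of normal likelihoods with almost any choice of means. The absence of three-way interactions is a substantive assumption, but it is weaker than the conditional independence that it replaces.

Identification from three conditionally independent measurements goes back to Anderson (1954) and Kruskal (1977). It is developed further by Hu (2008) and Allman et al. (2009), and applied to confounding by Kuroki & Pearl (2014). The recent multi-proxy results of Saha et al. (2026) and Guo et al. (2026) retain this structure. Stanghellini & Vantaggi (2013), Allman et al. (2015) and Gordon et al. (2023) allow edges between observables, and obtain identification from the edges that are absent. Chandrasekaran et al. (2012) use sparsity for the same purpose in Gaussian models. Hagenaars (1988) adds log-linear direct effects to latent class models, and Albert & Dodd (2004) show how much conclusions can depend on the specification of such dependence. Our model is of the kind that Hagenaars describes, with every direct effect present and nonparametric. We know of no earlier global identification theorem for it.

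The proof treats the dependence between two proxies as a common factor of several finite-rank kernels. The use of coprimality to remove an unknown common factor is familiar from blind channel identification (Xu et al., 1995). Here the functions involved are only measurable. We transfer the problem to a product of algebraic varieties and apply a theorem of Rosenlicht (1961). The last step is the usual eigendecomposition.

Section 1 gives an example. Section 2 states the main theorem and shows where it stops. Section 3 applies it to causal effects. Section 4 contains weaker results for continuous confounders, and Section 5 concludes. Appendix A treats discrete proxies and Appendix B contains the proofs.

### Notation and Technicalities

The confounder is $W$ and the three proxies are $V$, $Z$ and $C$. Their values are written $w$, $v$, $z$ and $t$. Each proxy may be a vector. Densities are taken with respect to a product of fixed $\sigma$-finite measures, and equalities between them hold almost everywhere. Outside Section 4, $W$ takes values in $\{1,\dots,k\}$.

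A distribution involving $W$ is *identified up to relabelling* if any two models that satisfy the stated assumptions and give the same distribution of observables have the same $k$, and agree on that distribution after a permutation of the values of $W$. A prime marks an object that belongs to the second of two such models.

## 1 A Motivating Example

We use the educational setting of Deaner (2023). Let $X$ indicate enrolment in a tutoring programme, let $Y$ be a later measure of achievement, and let $W$ be the student's ability type. We observe scores $V$ and $Z$ from two tests. Both scores are used to decide enrolment. Both affect course placement, and so affect $Y$ directly. The tests are taken in the same week, so their errors are dependent. Every pair among the five variables is then joined by an edge.

Suppose there are two types and that $(V,Z,X,W)$ has only pairwise interactions. The observed log odds of treatment take the form

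$$
\log\frac{P(X=1\mid v,z)}{P(X=0\mid v,z)}=\gamma(v)+\delta(z)+\log\frac{1+d\,a(v)b(z)}{1+a(v)b(z)}.\tag{1.1}
$$

Here $\gamma$ and $\delta$ are the direct effects of the scores on enrolment. The functions $a$ and $b$ measure the evidence about ability in each score, and $d$ is the odds ratio between ability and enrolment.

The dependence between the test errors has cancelled from (1.1). The direct effects appear only as main effects. Any interaction between the two scores must therefore come from the confounder. We show that this interaction can determine the whole latent structure, even though the functions in (1.1) and the number of types are unknown.

## 2 Identification with Dependent Proxies

**Assumption 1 (Pairwise interactions).** There are strictly positive measurable functions such that

$$
f_{VZCW}(v,z,t,w)=\psi_{VZ}(v,z)\,\psi_{VC}(v,t)\,\psi_{ZC}(z,t)\;a_w(v)\,b_w(z)\,c_w(t).\tag{2.1}
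$$

In words, the odds ratio between any two of the four variables, given the other two, does not depend on the values of the other two. We call the three functions $\psi$ the *links*. They need not be small or smooth. If they are constant, the proxies are jointly independent given $W$.

The observed density is

$$
f_{VZC}=\psi_{VZ}\,\psi_{VC}\,\psi_{ZC}\,L_t,\qquad L_t(v,z)=\sum_{w=1}^k a_w(v)b_w(z)c_w(t).\tag{2.2}
$$

The kernel $L_t$ has rank at most $k$. The observed density may have infinite rank in every slice, so the usual eigendecomposition cannot be applied to it.

The factorization determines $a_w(v)$ up to a function of $v$ and a function of $w$, and similarly for $b$ and $c$. The conditions below do not depend on these normalizations.

**Assumption 2 (Strong completeness).** For each nonzero $\delta\in\mathbb R^k$, we have $\sum_w\delta_wa_w(v)\neq0$ for almost every $v$, and $\sum_w\delta_wb_w(z)\ne0$ for almost every $z$.

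Ordinary completeness is linear independence of the $a_w$. Assumption 2 requires linear independence on every set of positive measure. The two conditions coincide for real-analytic functions on a connected open set. If $k\geq2$, Assumption 2 rules out discrete $V$ and $Z$, which we consider in Appendix A.

**Assumption 3 (Distinctness).** If $w_1\ne w_2$, then $c_{w_1}/c_{w_2}$ is not almost everywhere constant.

This is the distinctness condition of Hu & Schennach (2008). It can hold with binary $C$.

Let $r_C$ be the dimension of the span of $c_1,\dots,c_k$, identifying functions that agree almost everywhere. Define the *algebraic rank* $r_V$ as the largest $r$ for which there are distinct $w_1,\dots,w_r$ such that

$$
p\big(a_{w_1}(v),\dots,a_{w_r}(v)\big)\neq0\quad\text{for almost every }v,
$$

for every nonzero homogeneous polynomial $p$. Define $r_Z$ in the same way from $b$.

**Assumption 4 (Rank condition).** Either $k=1$ or $\max(r_V,r_Z)+r_C\geq k+2$.

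When one proxy has full rank, Kruskal's condition requires the Kruskal ranks of the other two to sum to at least $k+2$. Assumption 4 has the same form. For $k\ge2$ there are two leading cases.

- **A complete third proxy.** A homogeneous polynomial in two variables is a product of complex linear factors, so Assumption 2 implies $r_V\geq2$. Thus Assumption 4 holds whenever $r_C=k$.
- **A binary third proxy.** Assumption 3 implies $r_C\geq2$, so it is enough that $r_V=k$. For normal likelihoods $a_w(v)=e^{m_wv}$, this holds if the numbers $m_w-m_1$, $w\geq2$, are linearly independent over the rationals. A nonzero homogeneous polynomial in the $a_w$ is then a nonzero exponential sum, which has finitely many real zeros.

**Theorem 2.1 (Dependent Proxies).**

*i. Under Assumptions 1–4, $k$ and $f_{VZCW}$ are identified up to relabelling.*

*ii. Suppose a model satisfies Assumptions 1–3 and $r_V=r_Z=k$. Then any model with at most $k$ latent values that satisfies Assumption 1 and gives the same $f_{VZC}$ is a relabelling of it.*

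Part ii imposes no completeness, distinctness or rank condition on the competing model.

For some intuition, note that $\psi_{VZ}$ is common to all values of $t$ in (2.2). The other two links are functions of $v$ alone or $z$ alone once $t$ is fixed. Assumption 4 ensures that the kernels $L_t$ have no common factor of their own, so $\psi_{VZ}$ can be divided out. The remaining links multiply the finite-dimensional spaces spanned by the $a_w$ and the $b_w$. Under Assumption 2 only a constant can multiply such a space into itself, so these links can be divided out too.

The next two results show the limits of the theorem.

**Proposition 1.** *For each $k\geq3$, Theorem 2.1.i fails if $k+2$ is replaced by $k+1$ in Assumption 4, even when $k$ is known. For $k=3$ and $C=(X,Y)$ with $X$ and $Y$ binary, there are such observationally equivalent models in which $W$ is the only confounder and the average treatment effects differ.*

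**Proposition 2.** *Suppose Assumption 1 holds with $k\geq2$, and the ratios $a_1/a_2$, $b_1/b_2$ and $c_1/c_2$ are bounded. Enlarge (2.1) by an unrestricted positive factor in any one triple of the four variables. The enlarged model contains infinitely many densities with $k$ latent values that give the same $f_{VZC}$ and are not relabellings of $f_{VZCW}$.*

Proposition 2 applies even when the true proxies are conditionally independent. At such distributions, and under the conditions of both results, (2.1) is the largest hierarchical log-linear model in which the latent distribution is identified.

## 3 Identifying Causal Effects

### Objects of Interest

Let the treatment $X$ be discrete, with potential outcomes $Y(x)$ and $Y=Y(X)$. Let $U$ contain whichever of $V$ and $Z$ are determined before treatment. We take this timing to be known.

**Assumption 5 (Latent ignorability).** $Y(x)\perp X\mid (W,U)$ for each $x$.

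This holds in a nonparametric structural equations model in which $W$ precedes treatment and is the only unobserved common cause. No edge needs to be absent. If each treatment has positive probability given $(W,U)$, then

$$
P\big(Y(x_1)\in B,\,W=w,\,X=x_2\big)=E\big[1\{W=w,X=x_2\}\,P(Y\in B\mid W,U,X=x_1)\big].\tag{3.1}
$$

From (3.1) we obtain quantile treatment effects. When potential outcomes are integrable we also obtain the average effect, the effect on the treated, and the distribution of $\beta(W)=E[Y(1)-Y(0)\mid W]$. None of these depends on the labels of $W$.

### 3.1 Treatment and Outcome Proxies

The simplest application takes $C=(X,Y)$. The factor $c_w(x,y)$ then allows selection on $W$ and treatment effects that vary with $W$. As in Deaner (2023), we can also work within strata of an observable. To cover these cases together, divide the observables other than $V$ and $Z$ into three groups $(S,C,R)$. The groups $S$ and $R$ may be empty, and $X$ belongs to $S$ or $C$.

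**Assumption 6.** For almost every $s$, the distribution of $(V,Z,C,W)$ given $S=s$ satisfies Assumptions 1–4. All factors may depend on $s$, except for $b_1,\dots,b_k$. In addition, $R\perp Z\mid(W,V,S,C)$.

The restriction on $b$ lets us match labels across strata. It allows $S$ to affect $Z$, provided $S$ does not change the odds ratio between $Z$ and $W$.

**Theorem 3.1 (Treatment and Outcome Proxies).** *Under Assumption 6, the joint distribution of $W$ and the observables is identified up to relabelling. If Assumption 5 also holds, the joint distribution of $(Y(x),W,X)$ is identified up to relabelling by (3.1).*

Table 1 lists five choices of the groups. The last four are the designs of Deaner (2023), whose graphs make all three links constant.

**Table 1: Designs covered by Theorem 3.1**

| Design | $S$ | $C$ | $R$ | Independence required by Assumption 6 |
|---|---|---|---|---|
| Joint proxy | none | $(X,Y)$ | none | none |
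| Outcome proxy | $X$ | $Y$ | none | none |
| Outcome-conditional treatment proxy | $Y$ | $X$ | none | none |
| Treatment proxy | none | $X$ | $Y$ | $Y\perp Z\mid W,V,X$ |
| Auxiliary proxy | $X$ | auxiliary | $Y$ | $Y\perp Z\mid W,V,X,C$ |

In the first three designs each proxy may cause or be caused by the treatment, the outcome and the other proxy. Both $X$ and $Y$ may be binary.

### 3.2 Pre-Treatment Proxies

Assumption 1 concerns odds ratios given all of the other variables. If both proxies cause the treatment, it restricts their association after conditioning on a common effect. A researcher may prefer assumptions on the structural equations in their causal order. The following is one such set, for binary treatment.

**Assumption 7.** There are positive functions $\psi,a_w,b_w,p,q$, positive constants $c_w$, real functions $\gamma,\delta$ and real constants $m_w$ such that

$$
\begin{aligned}
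f_{VZW}(v,z,w)&=\psi(v,z)a_w(v)b_w(z),\\
P(X=0\mid v,z,w)&=p(v)q(z)c_w,\\
E[Y\mid X=0,v,z,w]&=m_w+\gamma(v)+\delta(z).
\end{aligned}
$$

Assumption 2 holds, $r_V=k$, and the $c_w$ are distinct.

The second equation holds if a student can be referred for tutoring through any of three independent channels, one based on each score and one on ability. The third lets both scores affect the untreated outcome. The distribution of the treated outcome given $(V,Z,W)$ is unrestricted.

**Theorem 3.2 (Pre-Treatment Proxies).** *Suppose Assumption 7 holds, Assumption 5 holds with $U=(V,Z)$, potential outcomes are integrable, and $P(X=1)>0$. Then $E[Y(1)-Y(0)\mid X=1]$ is identified.*

## 4 Continuous Confounders

Theorem 2.1 does not extend to continuous $W$ without further conditions. If $(V,Z,C,W)$ is jointly normal, it has only pairwise interactions. So does the marginal distribution of $(V,Z,C)$, and the data are therefore compatible with no confounding at all.

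We have no general theorem for this case, but we can remove the links under either of two sets of conditions. Let $C$ take finitely many values. Suppose (2.1) is a density with respect to the earlier measures and an unknown probability measure $\pi$ for $W$. Replace the sum in (2.2) by an integral with respect to $\pi$.

**Assumption 8.** The function $c_w(t)$ is bounded above and away from zero. If $\delta\in L_2(\pi)$ and $\int a_w(v)\delta(w)\,d\pi(w)=0$ for almost every $v$, then $\delta=0$. The same holds for $b$.

Let $\mathcal A$ be the $L_2$ closure of the functions $\int a_w\delta(w)\,d\pi(w)$, and define $\mathcal B$ from $b$ in the same way. We use these spaces only under the next assumption.

**Assumption 9.** The link $\psi_{VZ}$ is constant. The measures for $V$ and $Z$ are finite, and all factors are bounded above and away from zero. Any bounded function $h$ with $h\mathcal A\subseteq\mathcal A$ is constant, and likewise for $\mathcal B$.

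This allows both proxies to be linked to the treatment and the outcome. Multipliers of this kind appear in the theory of unbiased estimation of Bahadur (1957). The last condition requires in particular that $\mathcal A$ is a proper subspace of $L_2$.

For an example, let $\pi$ be uniform on $[0,1]$ and let $a_w(v)=\exp(v_1w+v_2w^2)$ on the unit square. Every element of $\mathcal A$ solves the heat equation $\partial_2u=\partial_1^2u$ and so is smooth in the interior. If $ha_w\in\mathcal A$ for all $w$, then $\partial_2h-\partial_1^2h=2w\,\partial_1h$ for all $w$. Hence $h$ is constant.

**Assumption 10.** The measures for $V$ and $Z$ are Lebesgue measures on Euclidean spaces. Each $a_w$ extends to an entire function with $|a_w(v)|\le M\exp(M|v|^\kappa)$, where $M<\infty$ and $\kappa<2$ do not depend on $w$. The same holds for $b_w$. There is no complex hypersurface on which all of the $L_t$ vanish.

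Assumption 10 leaves all three links unrestricted, at the cost of analytic conditions on the likelihoods.

**Theorem 4.1 (Removing the Links).** *Consider two models that satisfy Assumption 8 and give the same $f_{VZC}$. Suppose both satisfy Assumption 9, or both satisfy Assumption 10. Then*

$$
L'_t(v,z)=\lambda_t\,g_1(v)\,g_2(z)\,L_t(v,z)
$$

*for positive constants $\lambda_t$ and positive functions $g_1,g_2$. Under Assumption 10, $\log g_1$ and $\log g_2$ can be taken to be linear.*

The factors $\lambda_t$, $g_1$ and $g_2$ are normalizations. After absorbing them, the two models have the same product of links and the same kernels $L_t$. What remains is the decomposition problem for conditionally independent proxies. In the following case that problem has an immediate solution.

**Corollary 4.1.** *Let $W$ be a random vector. Suppose $a_w(v)=e^{v\cdot p(w)}$ and $b_w(z)=e^{z\cdot q(w)}$ for unknown bounded, measurable, injective functions $p$ and $q$. Under Assumptions 8 and 10, the distribution of $(V,Z,C,W)$ is identified within this class up to a one-to-one transformation of $W$.*

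For example, these conditions hold with $\pi$ uniform on $[0,1]$, $p(w)=q(w)=w$, and $c_w(t)=e^{tw}$ for $t=0,1$. The zeros of $L_t$ then satisfy $\operatorname{Re}(v+z)=-t$, so there are no common zeros.

## 5 Conclusion and Further Comparison with Exclusion Restrictions

For a finite confounder, and under Assumptions 2–4, the triple proxy approach needs no missing edges. It is enough that the three proxies and the confounder interact only in pairs. Each proxy may then be linked to the treatment, the outcome and the other proxy, and we still recover the distribution of treatment effects across latent strata.

There are costs. Assumptions 2 and 4 are stronger than the relevance conditions needed under conditional independence. The absence of an interaction depends on the scale, whereas the absence of an edge does not. Our conditions do not nest those of the double proxy approach, and our results for continuous confounders are partial. Finally, the proof uses the complex zeros of the kernels $L_t$ and gives no rate of estimation. How much precision is lost by leaving the links unrestricted remains open.

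## A Discrete Proxies

When all variables are discrete, (2.1) is the log-linear latent class model with every two-way term. Identification then holds generically if two of the proxies have enough values.

**Theorem A.1 (Discrete Proxies).** *Fix $k\geq2$ and a finite set of at least two values for $C$. There is an $N$ with the following property. If $V$ and $Z$ each take finitely many values, and at least $N$, then for all values of the factors in (2.1) outside a proper algebraic set, every model of the form (2.1) with $k$ latent values and the same $f_{VZC}$ is a relabelling.*

The proof does not give an explicit value of $N$.

## B Proofs

We use the theorem on the dimension of fibres and the following two facts about irreducible complex algebraic varieties.

- **Extension.** A rational function on a smooth variety that is regular outside a closed set of codimension at least two is regular everywhere.
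- **Units (Rosenlicht, 1961).** A nowhere vanishing regular function on a product $\mathsf X\times\mathsf Y$ has the form $g_1(x)g_2(y)$, with $g_1$ and $g_2$ regular and nowhere vanishing.

For a permutation $\tau$, we say that $a'$ *matches $a$ under $\tau$* if $a'_w=\kappa_w\,h\,a_{\tau(w)}$ for all $w$, where the $\kappa_w$ are nonzero constants and $h$ is a function that does not depend on $w$. We use the same term for $b$ and $c$.

**Lemma B.1.** *Suppose Assumption 2 holds. Restrict all functions to a set $E$ of positive measure, and let $\mathcal A$ be the span of the $a_w$. If $h\mathcal A\subseteq\mathcal A$, then $h$ is almost everywhere constant. A family of positive functions $a'$ matches $a$ under at most one permutation. The same statements hold for $b$.*

*Proof.* Multiplication by $h$ has an eigenvector $u$ in the complex span of the $a_w$, so $(h-\lambda)u=0$. By Assumption 2, applied to real and imaginary parts, $u\neq0$ almost everywhere. Hence $h=\lambda$.

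If $a'$ matches $a$ under $\tau_1$ and $\tau_2$, then $a_{\tau_1(w)}=\kappa_wh\,a_{\tau_2(w)}$ for some $\kappa_w$ and $h$. Then $h\mathcal A\subseteq\mathcal A$, so $h$ is constant. Linear independence gives $\tau_1=\tau_2$. ∎

The next lemma is the main step. Let $\mathsf X$ and $\mathsf Y$ be irreducible complex affine varieties and let $T$ be a finite set. A *system* consists of nonzero regular functions $a_1,\dots,a_k$ on $\mathsf X$, nonzero regular functions $b_1,\dots,b_k$ on $\mathsf Y$, and nonzero complex numbers $c_w(t)$ for $t\in T$. Define $L_t$ as in (2.2). Write $[a]$ and $[b]$ for the induced rational maps to $\mathbb P^{k-1}$, and let $e$ be the larger of the dimensions of their images. Call the system *admissible* if the $a_w$ are linearly independent, the $b_w$ are linearly independent, and either $k=1$ or

$$
e+\operatorname{rank}(c)\geq k+1.
$$

**Lemma B.2.** *Let $(a,b,c)$ be admissible, with no two of the vectors $c_w$ proportional. Let $(a',b',c')$ be a system such that*

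$$
L'_t=g\,\rho_t\,\sigma_t\,L_t\qquad(t\in T),\tag{B.1}
$$

*where $\rho_t$ and $\sigma_t$ are nonzero regular functions on $\mathsf X$ and $\mathsf Y$ respectively, and $g$ is a nonzero rational function on $\mathsf X\times\mathsf Y$. Suppose that either*

*(i) the second system is admissible, or*

*(ii) $k'\leq k$ and both $[a]$ and $[b]$ have dense image.*

*Then $k'=k$, and the ratios $\rho_t/\rho_s$ and $\sigma_t/\sigma_s$ are constant. There is a permutation $\tau$ under which $a'$, $b'$ and $c'$ match $a$, $b$ and $c$, and*

$$
a'_wb'_wc'_w(t)\,L_t=a_{\tau(w)}b_{\tau(w)}c_{\tau(w)}(t)\,L'_t\qquad\text{for all }w,t.\tag{B.2}
$$

*Proof.* The conclusions are identities between rational functions, so we may replace $\mathsf X$ and $\mathsf Y$ by nonempty affine open subsets. Thus we take them to be smooth, with all of $a_w,a'_w,b_w,b'_w,\rho_t,\sigma_t$ nowhere zero.

*Step 1: common zeros.* We show that, after further shrinking, the common zeros of the $L_t$ in an admissible system have codimension at least two. If $k=1$ there are none. Otherwise suppose that $e$ is attained by $[a]$, as the other case is symmetric. Shrink $\mathsf X$ so that every fibre of $[a]$ has dimension at most $\dim\mathsf X-e$.

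Fix $y\in\mathsf Y$. Since every $b_w(y)$ is nonzero, the equations $L_t(x,y)=0$ for $t\in T$ place $[a](x)$ in a linear subspace of $\mathbb P^{k-1}$ of dimension $k-1-\operatorname{rank}(c)$. The set of such $x$ is therefore empty or has dimension at most

$$
\dim\mathsf X-e+k-1-\operatorname{rank}(c)\leq\dim\mathsf X-2.
$$

This holds for every $y$, which proves the claim.

By (B.1), $g$ is regular at any point where some $L_t$ is nonzero. By the extension property, $g$ is regular on $\mathsf X\times\mathsf Y$.

*Step 2: condition (ii) implies condition (i).* This is trivial if $k=1$, so let $k\geq2$ and fix $t$. The image of $[a]$ contains a dense open set $O$. For all $y$ in a dense open set $\mathsf Y_0$, the function $L'_t(\cdot,y)$ is not identically zero and the hyperplane

$$
\Pi_y=\Big\{\xi\in\mathbb P^{k-1}:\sum_wc_w(t)b_w(y)\xi_w=0\Big\}
$$

meets $O$. For such $y$, some irreducible component of the zero set of $L_t(\cdot,y)$ has dense image in $\Pi_y$. This component is a hypersurface. Because $g$ is regular, it is also one of the finitely many components of the zero set of $L'_t(\cdot,y)$.

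The latter zero set depends only on $[b'](y)$, while $\Pi_y$ determines $[b](y)$. So $[b]$ takes finitely many values on each fibre of $[b']$ in $\mathsf Y_0$. It follows that the image of $[b']$ has dimension at least $k-1$. Hence $k'=k$ and $[b']$ has dense image. By symmetry, $[a']$ has dense image too. In particular, both families are linearly independent.

It remains to show that $\operatorname{rank}(c')\geq2$. Otherwise the $L'_t$ are proportional, and by (B.1) all of the $L_t$ have the same zero set. By Step 1 this set has codimension at least two. As the zero set of a single regular function, it must be empty. The units theorem then says that $L_t$ has rank one, whereas it has rank $k\geq2$. This contradiction shows that the second system is admissible.

*Step 3: removing the links.* Apply Step 1 to the second system. After shrinking again, $1/g$ is also regular. By the units theorem, $g=g_1(x)g_2(y)$.

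Let $\mathcal A$ and $\mathcal A'$ be the spans of the $a_w$ and the $a'_w$. The $b_w$ are linearly independent and each $c_w(t)$ is nonzero, so the functions $L_t(\cdot,y)$, $y\in\mathsf Y$, span $\mathcal A$. The same holds in the second system. Thus (B.1) gives

$$
\mathcal A'=g_1\rho_t\,\mathcal A\qquad(t\in T).
$$

Hence $k'=k$, and multiplication by $\rho_t/\rho_s$ preserves $\mathcal A$. This map has an eigenvector. Since $\mathsf X$ is irreducible, $\rho_t/\rho_s$ is constant. The same argument applies to $\sigma_t/\sigma_s$.

*Step 4: eigendecomposition.* Fix $s\in T$. By Step 3 there are invertible constant matrices $G$ and $H$ with $a'=g_1\rho_sGa$ and $b'=g_2\sigma_sHb$, where $a$ and $b$ are column vectors. Let $D_t=\operatorname{diag}(c_w(t))$ and $\lambda_t=\rho_t\sigma_t/(\rho_s\sigma_s)$. Linear independence and (B.1) give

$$
G^\top D'_tH=\lambda_tD_t,\qquad\text{and so}\qquad G^\top D'_t(D'_s)^{-1}G^{-\top}=\lambda_tD_tD_s^{-1}.
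$$

Each column of $G^\top$ is therefore a joint eigenvector of the matrices $D_tD_s^{-1}$. No two $c_w$ are proportional, so each joint eigenvector is a multiple of a coordinate vector. Thus the nonzero entries of $G$ are $G_{w,\tau(w)}$ for a permutation $\tau$. The matrix $H=(D'_s)^{-1}G^{-\top}D_s$ has the same pattern, and

$$
G_{w,\tau(w)}\,c'_w(t)\,H_{w,\tau(w)}=\lambda_t\,c_{\tau(w)}(t).
$$

This gives the three matches. It also gives $a'_wb'_wc'_w(t)=g\rho_t\sigma_t\,a_{\tau(w)}b_{\tau(w)}c_{\tau(w)}(t)$, and (B.2) follows from (B.1). ∎

**Proof of Theorem 2.1.** Take two models with the same observed density, as in part i or part ii. Define

$$
\rho_t(v)=\psi_{VC}(v,t)/\psi'_{VC}(v,t),\qquad\sigma_t(z)=\psi_{ZC}(z,t)/\psi'_{ZC}(z,t).
$$

By (2.2) and Fubini's theorem, there is a set $\mathcal C_0$ of full measure such that for all $s,t\in\mathcal C_0$,

$$
\rho_s\sigma_sL_sL'_t=\rho_t\sigma_tL_tL'_s\quad\text{for almost every }(v,z).\tag{B.3}
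$$

Choose a finite nonempty $T\subset\mathcal C_0$ on which $c$ has rank at least $r_C$ and no two $c_w$ are proportional. For part i, enlarge $T$ so that $c'$ has rank at least $r'_C$.

*Step 1: passage to varieties.* Let $\Phi(v)$ be the finite vector that lists all of the $a_w(v)$, $a'_w(v)$ and $\rho_t(v)$ for $t\in T$. Call a set $E$ of positive measure a *piece* if there is an irreducible complex variety $\mathsf X\supseteq\Phi(E)$ such that every polynomial either vanishes on $\mathsf X$ or is nonzero at $\Phi(v)$ for almost every $v\in E$.

Every set $E_1$ of positive measure contains a piece. To see this, consider the Zariski closed sets $\mathsf X$ for which $E_1\cap\Phi^{-1}(\mathsf X)$ has positive measure. By the descending chain condition there is a minimal one. Minimality implies that it is irreducible and that each proper closed subset has null preimage in $E_1$. So $E_1\cap\Phi^{-1}(\mathsf X)$ is a piece.

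By $\sigma$-finiteness, countably many disjoint pieces $E_i$ cover almost every $v$. In the same way, using $b$, $b'$ and $\sigma$, we obtain pieces $F_j$ that cover almost every $z$.

*Step 2: identification on a pair of pieces.* Fix $E_i$ and $F_j$, with varieties $\mathsf X$ and $\mathsf Y$. We regard the listed functions as coordinates on these varieties. Suppose a polynomial in both sets of coordinates vanishes almost everywhere on $E_i\times F_j$. For almost every $z\in F_j$ it then vanishes on all of $\mathsf X$. Fixing any point of $\mathsf X$, it therefore vanishes on all of $\mathsf Y$. So (B.3) holds on $\mathsf X\times\mathsf Y$.

The kernels are positive on $E_i\times F_j$. Hence $g=L'_t/(\rho_t\sigma_tL_t)$ is a nonzero rational function, and it does not depend on $t$. This is (B.1).

Assumption 2 gives linear independence of the $a_w$ on $\mathsf X$ and of the $b_w$ on $\mathsf Y$. By the definition of $r_V$, the image of $[a]$ has dimension at least $r_V-1$, and similarly for $[b]$. So Assumption 4 makes the first system admissible. In part i the second system is admissible for the same reasons. In part ii, Assumption 4 follows from Assumption 3 and $r_V=k$, and condition (ii) of Lemma B.2 holds.

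Lemma B.2 now gives $k'=k$ and a permutation $\tau_{ij}$. Since $P(W=w\mid v,z,t)=a_wb_wc_w(t)/L_t$, equation (B.2) says that

$$
P'(W=w\mid v,z,t)=P(W=\tau_{ij}(w)\mid v,z,t)\quad\text{on }E_i\times F_j\times T.\tag{B.4}
$$

*Step 3: a common permutation.* On $E_i$, the family $a'$ matches $a$ under $\tau_{ij}$. By Lemma B.1, $\tau_{ij}$ does not depend on $j$. The same argument for $b$ shows that it does not depend on $i$. Call it $\tau$.

Now add any $t\in\mathcal C_0$ to $T$ and repeat the construction. Some new piece meets some old piece in a set of positive measure, so by Lemma B.1 the new permutation is again $\tau$. Thus (B.4) holds with $\tau$ for every $t\in\mathcal C_0$ and almost every $(v,z)$. Multiplying by the common observed density completes the proof. ∎

**Proof of Proposition 1.** Label the latent values $0,\dots,k-1$ and take $a_w(v)=e^{wv}$ and $b_w(z)=e^{wz}$ on the real line. Assumption 2 holds. Any three powers of $e^v$ satisfy a homogeneous polynomial relation, so $r_V=r_Z=2$.

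Let $q_0,\dots,q_{k-2}$ be linearly independent positive functions on a finite set, and put $q_{-1}=q_{k-1}=0$. For $\lambda>0$ define

$$
c_w=q_w+\lambda q_{w-1},\qquad\psi_{VZ}(v,z)=\frac{e^{-v^2-z^2}}{1+\lambda e^{v+z}},
$$

and let the other links be constant. Assumption 3 holds and $r_C=k-1$, so the ranks sum to $k+1$. The observed density is proportional to

$$
e^{-v^2-z^2}\sum_{w=0}^{k-2}q_w(t)e^{w(v+z)},
$$

which does not depend on $\lambda$. But $P(W=0)$ is strictly decreasing in $\lambda$, so the models are not all relabellings of each other.

For $k=3$, take $t=(x,y)\in\{0,1\}^2$, $q_0=1$ and $q_1=2^{x+y}$. Here $(X,Y)\perp(V,Z)\mid W$, and we can take $W$ to be the only confounder. The treatment effect is zero when $W$ is $0$ or $2$. The average effect is

$$
P(W=1)\left(\frac{4+\lambda}{6+2\lambda}-\frac{2+\lambda}{3+2\lambda}\right)=\frac{\lambda\,P(W=1)}{(6+2\lambda)(3+2\lambda)}.
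$$

This is positive and tends to zero as $\lambda\to0$, so it is not constant. ∎

**Proof of Proposition 2.** Suppose the added factor is in $(V,Z,C)$. Multiply $c_1$ by $1+\varepsilon$, and use the added factor to restore the observed density.

Suppose instead that it is in $(V,C,W)$. Replace $b_1$ by $b_1+\varepsilon b_2$, and use the added factor to replace $a_2c_2$ by $a_2c_2-\varepsilon a_1c_1$. This is positive for small $\varepsilon>0$, and the sum over $w$ is unchanged. The other two triples are symmetric.

In each case $P(W=1)$ is strictly increasing in $\varepsilon$. So only finitely many values of $\varepsilon$ give a relabelling. ∎

**Proof of Theorem 3.1.** Take two models that satisfy Assumption 6 and have the same distribution of observables. By Theorem 2.1, $k'=k$, and for almost every $s$ the distributions of $(V,Z,C,W)$ given $S=s$ agree under a permutation $\tau_s$. Fixing a typical $(v,t)$ in the resulting equality of posterior probabilities shows that $b'$ matches $b$ under $\tau_s$. Neither $b$ nor $b'$ depends on $s$. By Lemma B.1, neither does $\tau_s$. So the distribution of $(V,Z,S,C,W)$ is identified up to relabelling.

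For any measurable set $B$, the independence condition gives

$$
P(R\in B\mid v,z,s,t)=\sum_wP(R\in B\mid w,v,s,t)\,P(W=w\mid v,z,s,t).
$$

As functions of $z$, the posterior probabilities are positive multiples of the $b_w$, divided by a common function. They are linearly independent, so their coefficients are unique. This identifies the full distribution.

Positivity of the factors ensures that each treatment has positive probability given $(W,U)$. Under Assumption 5, (3.1) gives the last claim. ∎

**Proof of Theorem 3.2.** For $t\in\{0,1\}$ consider

$$
\frac{f_{VZW}(v,z,w)\,P(X=0\mid v,z,w)^t}{1+P(X=0)}.
$$

This is a density of the form (2.1), and its sum over $w$ is known from the data. It satisfies Assumptions 2–4. By Theorem 2.1, the distribution of $(V,Z,X,W)$ is identified up to relabelling.

Align the labels of two observationally equivalent models. Let $\Delta m_w$, $\Delta\gamma$ and $\Delta\delta$ be the differences between their outcome equations. Equality of $E[Y\mid X=0,v,z]$ gives

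$$
\sum_wc_wa_w(v)b_w(z)\big(\Delta m_w+\Delta\gamma(v)+\Delta\delta(z)\big)=0.
$$

Choose $z_1,\dots,z_k$ at which this holds for almost every $v$ and the matrix $(b_w(z_j))$ is invertible. The functions $\sum_wc_wb_w(z_j)a_w$ form a basis of the span of the $a_w$. By the display, $\Delta\gamma$ multiplies each of them into that span. So $\Delta\gamma$ is constant by Lemma B.1, and by symmetry so is $\Delta\delta$.

The products $a_wb_w$ are linearly independent, so $\Delta m_w+\Delta\gamma+\Delta\delta=0$ for every $w$. Thus $E[Y\mid X=0,V,Z,W]$ is identified. By Assumption 5, its mean given $X=1$ equals $E[Y(0)\mid X=1]$. Finally, $E[Y(1)\mid X=1]=E[Y\mid X=1]$. ∎

**Proof of Theorem 4.1.** Define $\rho_t$ and $\sigma_t$ as in the proof of Theorem 2.1.

*Under Assumption 9.* Regard $f_{VZC}(\cdot,\cdot,t)$ as an integral operator from functions of $z$ to functions of $v$. By completeness, the map $h\mapsto\int b_w(z)h(z)\,dz$ has dense range in $L_2(\pi)$. Multiplication by $c_w(t)$ or by a link is bounded and invertible. So the closure of the range of the observed operator is $\psi_{VC}(\cdot,t)\mathcal A$.

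It follows that $\mathcal A'=\rho_t\mathcal A$ for every $t$. Then $\rho_t/\rho_s$ is a bounded multiplier of $\mathcal A$ and is therefore constant. The same holds for $\sigma_t/\sigma_s$. Since $L'_t$ is a constant multiple of $\rho_t\sigma_tL_t$, the result follows.

*Under Assumption 10.* The kernels are entire, of order less than two, and positive at real points. By (B.3), the function $Q=L'_tL_s/(L_tL'_s)$ satisfies

$$
Q(v,z)Q(v_0,z_0)=Q(v,z_0)Q(v_0,z)
$$

for almost all real arguments, and by continuity for all of them. By analytic continuation, $Q$ is the product of a meromorphic function of $v$ and a meromorphic function of $z$.

Let $\mathsf H$ be an irreducible complex hypersurface. First suppose that it restricts $v$ alone. If some $L_t$ vanished on $\mathsf H$, then completeness of $b$ would give $a_w(v)=0$ for $\pi$-almost every $w$, at each $v$ allowed by $\mathsf H$. Every $L_s$ would then vanish on $\mathsf H$, contrary to Assumption 10. So no kernel in either model vanishes on $\mathsf H$. The same holds if $\mathsf H$ restricts $z$ alone.

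Along any other $\mathsf H$, the function $Q$ has order zero. Hence $\operatorname{ord}_{\mathsf H}L'_t-\operatorname{ord}_{\mathsf H}L_t$ does not depend on $t$. In each model the minimum order over $t$ is zero, so this difference is zero.

Therefore $L'_t/L_t=e^{h_t}$ for an entire function $h_t$, which we can take to be real at real points. On each complex line through the origin, $L_t$ and $L'_t$ are nonzero entire functions of order less than two with the same zeros. By Hadamard's factorization theorem, $h_t$ is affine on that line. So $h_t$ is affine.

By the bounds on $c$ and $c'$, the function $Q=e^{h_t-h_s}$ is bounded at real points. Thus all of the $h_t$ have the same linear part. ∎

**Proof of Corollary 4.1.** Let $\nu_t$ be the image of the measure $c_w(t)\,d\pi(w)$ under $(p,q)$. Then $L_t$ is the Laplace transform of $\nu_t$. By Theorem 4.1 and uniqueness of Laplace transforms, $\nu'_t$ is $\lambda_t$ times a translate of $\nu_t$, and the translation does not depend on $t$.

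Given $(v,z,t)$, the distribution of $(p(W),q(W))$ is proportional to $e^{v\cdot p+z\cdot q}\,\nu_t(dp,dq)$. So the two models give the same joint distribution of the observables and $(p(W),q(W))$, up to that translation. Injectivity completes the proof. ∎

**Proof of Theorem A.1.** Allow the factors to take nonzero complex values, and ignore normalization. We call the values of $V$ rows and the values of $Z$ columns. A *rival* is a parameter with $k$ latent values that gives the same observed table, but whose full table is not a relabelling.

For a given table size, the set of parameters that have a rival is constructible and defined over $\mathbb Q$, by Chevalley's theorem. So either it lies in a proper algebraic set, or it contains every point whose coordinates are algebraically independent over $\mathbb Q$. Suppose, for a contradiction, that the second case holds along a sequence of tables whose numbers of rows and columns both tend to infinity.

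Take a table with countably many rows and columns and algebraically independent parameters. Arbitrarily large initial subtables have rivals. That a rival is not a relabelling is witnessed by at most $k!$ cells, one for each permutation. Permuting rows and columns preserves algebraic independence, and an automorphism of $\mathbb C$ carries the permuted parameters back to the original ones. So we may place the witnesses in the first $k!$ rows and columns.

A rival for the infinite table, with witnesses in that corner, is described by countably many constructible conditions. We have shown that any finite number of them can be satisfied. Uncountable algebraically closed fields are $\aleph_1$-saturated, so all of them can be satisfied in $\mathbb C$. We now show that no such rival exists.

Construct one piece $E$ of rows and one piece $F$ of columns as in the proof of Theorem 2.1, reading "infinite" for "of positive measure" and "all but finitely many" for "almost every". Any infinite subset of the algebraically independent vectors $a(v)$ is Zariski dense, and likewise for $b(z)$. So $[a]$ and $[b]$ have dense image. The observed entries are nonzero, so (B.1) holds as before, and Lemma B.2 applies under condition (ii).

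After relabelling and normalizing the rival, we may therefore assume that $c'=c$, that $a'(v)$ is proportional to $a(v)$ on $E$, and that $b'(z)$ is proportional to $b(z)$ on $F$. Moreover, $\rho_t/\rho_s$ is constant on $E$ and $\sigma_t/\sigma_s$ is constant on $F$.

Fix any row $v$ and two values $s\neq t$. Since the vectors $b(z)$, $z\in F$, are Zariski dense, (B.3) gives the following identity in $\xi\in\mathbb C^k$, for some $\lambda\neq0$:

$$
\Big(\sum_wa_w(v)c_w(s)\xi_w\Big)\Big(\sum_wa'_w(v)c_w(t)\xi_w\Big)=\lambda\Big(\sum_wa_w(v)c_w(t)\xi_w\Big)\Big(\sum_wa'_w(v)c_w(s)\xi_w\Big).
$$

The first factors on the two sides are not proportional. By unique factorization, the first factor on the left is proportional to the second on the right. So $a'(v)$ is proportional to $a(v)$ in every row. By symmetry, $b'(z)$ is proportional to $b(z)$ in every column.

The ratios $a_wb_wc_w(t)/L_t$ therefore agree in every cell, and so the full tables agree. This contradicts the definition of a rival. ∎
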